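# Fast Non-Monotone Submodular Maximisation by Plain Greedy on a Fixed Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Segui-Gasco and Shin (2017) on fast $(\frac1e-\epsilon)$-approximate maximisation of a non-negative submodular function under a matroid constraint. We draw one sample at the start and run the ordinary greedy algorithm on it $\lceil 1/\epsilon\rceil$ times. Each run satisfies an exact inequality, whatever the sample is, and a single one-sided Chernoff bound transfers the result to the multilinear extension. The proof uses no thresholds, derivatives or error estimates for marginal values. It also gives better bounds than the original: $O(\frac{nr^2}{\epsilon^4}\log\frac n\epsilon)$ value oracle calls and $O(\frac n\epsilon)$ independence oracle calls, for a matroid of rank $r$ on $n$ elements.

## 1 Introduction

Submodular functions model diminishing returns, and matroids model many of the constraints under which such functions are maximised. Welfare maximisation, facility location and constrained cut problems all have this form. Objectives such as cuts are not monotone, so we assume only that the function is non-negative.

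For monotone functions, the greedy algorithm achieves $\frac12$ [1] and the continuous greedy algorithm achieves $1-\frac1e$ [2]. Feldman, Naor and Schwartz [3] obtained $\frac1e$ without monotonicity by damping the continuous process. Badanidiyuru and Vondrák [4] made the monotone algorithm fast by means of decreasing thresholds.

Segui-Gasco and Shin [5] joined these two ideas. Their theorem provides, with high probability, a point of the matroid polytope whose multilinear value is at least $\frac1e-2\epsilon$ times the optimum. It uses

$$O\Big(\frac{nr^2}{\epsilon^4}\,\rho^2\log n\,\log\frac r\epsilon\Big)\ \text{value calls and}\ \ O\Big(\frac n{\epsilon^2}\log\frac r\epsilon\Big)\ \text{independence calls}. \tag{1}$$

Here the marginal values lie in $[-\underline d,\bar d]$ and $\rho=(\bar d+\underline d)/\bar d\ge1$. The proof estimates each marginal of the multilinear extension, then carries the sampling, threshold and stopping errors through an exchange argument.

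Two later works reach the same ratio by other routes. Buchbinder and Feldman [6] do so deterministically with an extended multilinear extension, at a cost exponential in $1/\epsilon$. Kulik, Oliveira, Schwartz and Singh [7], building on [8], use a Poisson process of swaps. Their algorithm needs no rounding and makes $O(\frac{nr^2}{\epsilon^2}\log^2\frac1\epsilon\,\log n)$ value calls in expectation, which is fewer than ours. Its analysis rests on a differential inequality for the process, and the value-oracle version adds sampled swaps and a preprocessing step analysed by martingales. Their theorem does not bound independence calls. Leaving speed aside, a ratio of $0.401$ is achievable [9], and $8/17$ cannot be beaten in subexponential time [10].

Our contribution is a simpler proof of the guarantee of [5], with both bounds in (1), through a different algorithm. The algorithm maintains $m$ sets and greedily increases their average value, which it knows exactly. Sampling accuracy is then needed only for that average and for the frequency of each element.

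The ingredients have precedents:

- Amplifying greedy by $1/\epsilon$ repetitions comes from [4] and is made explicit by Chekuri and Quanrud [11]. The damped update is that of [3].
- Coloured copies of the elements, compared with the optimum one colour at a time, are used by Buchbinder and Feldman in [12] and in the Split procedure of [6]. Split is the closest relative of our Lemma 3.2.
- Random colourings appear in TabularGreedy [13], and random retention of greedy choices in [14].
- Optimising over a fixed sample, with a union bound over all solutions, is sample average approximation [15].

What we add is a combination of them in which the greedy analysis has no error terms.

**Definitions.** Let $\mathcal M=(E,\mathcal I)$ be a matroid of rank $r\ge1$ with $|E|=n$. Its polytope $P(\mathcal M)$ is the convex hull of the vectors $\mathbf 1_S$, $S\in\mathcal I$, and is down-closed. Let $f:2^E\to\mathbb R_{\ge0}$ be submodular, that is, $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. We write $[k]=\{1,\dots,k\}$, $S+u=S\cup\{u\}$ and $f(u\mid S)=f(S+u)-f(S)$.

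For $\mathbf y\in[0,1]^E$, the random set $R(\mathbf y)$ contains each $u$ independently with probability $y_u$. The multilinear extension is $F(\mathbf y)=\mathbb E f(R(\mathbf y))$. Fix a set $OPT\in\mathcal I$ of maximum value and put $V=f(OPT)$.

**Theorem 1.1.** *There is a randomised algorithm which, given $0<\epsilon\le\frac12$ and oracles for $f$ and $\mathcal M$, returns a vector $\mathbf y$ such that:*

1. *$\mathbf y\in P(\mathcal M)$ always;*
2. *$F(\mathbf y)\ge(\frac1e-2\epsilon)f(OPT)$ with probability at least $1-(\epsilon/n)^{r/\epsilon}$;*
3. *every run makes $O(\frac{nr^2}{\epsilon^4}\log\frac n\epsilon)$ value calls and $O(\frac n\epsilon)$ independence calls.*

For $n\ge2$ these bounds imply (1), since $\log\frac n\epsilon=O(\log n\log\frac r\epsilon)$. For larger $\epsilon$ the guarantee is vacuous.

We use three standard facts, and prove the two that concern submodularity. The first is the classical analysis of *Greedy*. This algorithm starts from $B=\emptyset$ and repeatedly adds an element of largest marginal value among those that keep $B$ independent. It stops when none of them has positive marginal value.

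**Lemma 1.2** (after [1]). *Let Greedy return $B$ for a submodular function $g$ on a matroid. Then every independent set $C$ satisfies $\sum_{x\in C}g(x\mid B)\le g(B)-g(\emptyset)$.*

*Proof.* Let $A_t$ consist of the first $t$ elements chosen, with $A_t=B$ for $t\ge|B|$, and let $\gamma_t=g(A_t)-g(A_{t-1})\ge0$. Name the elements of $C$ in the order $t=|C|,\dots,1$, as follows. The $t$ unnamed elements form an independent set larger than $A_{t-1}$. So one of them, which we name $x_t$, lies outside $A_{t-1}$ and has $A_{t-1}+x_t$ independent.

The greedy choice, or the stopping rule, gives $g(x_t\mid A_{t-1})\le\gamma_t$. Hence $g(x_t\mid B)\le\gamma_t$: this follows from submodularity if $x_t\notin B$, and the left side is zero otherwise. Sum over $t$. ∎

**Lemma 1.3** ([16, Lemma 2.2]). *If a random set $R$ contains each element with probability at most $p$, with any correlations, then $\mathbb E f(R\cup OPT)\ge(1-p)V$.*

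*Proof.* Identify $E$ with $[n]$ so that $p_t=\Pr[t\in R]$ is non-increasing, and put $p_0=1$, $p_{n+1}=0$. The function $h(S)=f(S\cup OPT)$ is non-negative and submodular, so $h(R)\ge h(\emptyset)+\sum_{t\in R}\big(h([t])-h([t-1])\big)$. Taking expectations,

$$\mathbb E h(R)\ge\sum_{t=0}^n(p_t-p_{t+1})\,h([t])\ge(1-p_1)\,h(\emptyset).\qquad∎$$

**Lemma 1.4** (Chernoff bound). *Let $X$ be the average of $m$ independent $[0,1]$-valued variables of mean $\mu$, and let $0<\eta\le1$. Then $\Pr[X>(1+\eta)\mu+\eta^2]\le e^{-m\eta^3/3}$.*

*Proof.* The usual form is $\Pr[X\ge\mu+t]\le e^{-mt^2/(2\mu+t)}$ for $t>0$; see [17, Theorem 2.3]. Take $t=\eta(\mu+\eta)$ and use $2\mu+t\le3(\mu+\eta)$. ∎

As in [5], the theorem concerns the fractional solution, and the cost of rounding is not counted. Randomised pipage or swap rounding [2, 18, 19] turns any $\mathbf y\in P(\mathcal M)$ into a set $S\in\mathcal I$ with $\mathbb E f(S)\ge F(\mathbf y)$, without evaluating $f$. After rescaling $\epsilon$, this gives an integral $(\frac1e-\epsilon)$-approximation in expectation, with the same bound on value calls.

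## 2 Algorithm

Set

$$k=\lceil1/\epsilon\rceil,\qquad q=1-\frac1k,\qquad \eta=\frac1{4k},\qquad N=(nk+1)^{rk},\qquad m=\lceil9\eta^{-3}\ln N\rceil .$$

Replace each $u\in E$ by $k$ parallel copies $(u,c)$, one for each *colour* $c\in[k]$. This gives a matroid $\mathcal M'$ on $E\times[k]$. A set $B$ is independent in it when it holds at most one copy of each element and its projection $\pi(B)\subseteq E$ lies in $\mathcal I$.

A *colouring* $\chi:E\to[k]$ selects from any $B\subseteq E\times[k]$ the elements whose colour it matches:

$$\chi[B]=\{u\in E:(u,\chi(u))\in B\}.$$

> **Algorithm 1: Greedy on a fixed sample**
>
> 1. Draw independent uniform colourings $\chi_{ij}$, for $i\in[k]$ and $j\in[m]$. Set $R_{0j}=\emptyset$ for all $j$.
> 2. For each round $i=1,\dots,k$, let $B_i$ be the output of Greedy on $\mathcal M'$ for
> $$g_i(B)=\frac1m\sum_{j=1}^m f\big(R_{i-1,j}\cup\chi_{ij}[B]\big),$$
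> and set $R_{ij}=R_{i-1,j}\cup\chi_{ij}[B_i]$ for all $j$.
> 3. Return $\mathbf y(k)$, where $y_u(i)=1-q^{\,|\{l\le i\,:\,u\in\pi(B_l)\}|}$.

In each round, every element splits the $m$ sets at random into $k$ groups. A greedy step picks an element and one of its groups, and adds the element to the sets in that group.

Each $g_i$ is submodular, because the map $B\mapsto R_{i-1,j}\cup\chi_{ij}[B]$ preserves unions and intersections.

## 3 Algorithm Analysis

We prove the three parts of Theorem 1.1 in order. The quantities to follow are the average value and the element frequencies after round $i$:

$$a_i=\frac1m\sum_{j}f(R_{ij}),\qquad z_u(i)=\frac1m\,\big|\{j:u\in R_{ij}\}\big| .$$

### Feasibility

Since $1-q^t\le t/k$ for integers $t\ge0$, we have $\mathbf 0\le\mathbf y(k)\le\frac1k\sum_i\mathbf 1_{\pi(B_i)}$. The right side lies in $P(\mathcal M)$, and therefore so does $\mathbf y(k)$. This proves part 1.

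### Approximation Ratio

We begin with the only step that uses the randomness of the colourings.

**Lemma 3.1.** *With probability at least $1-1/N$, for all $i\in[k]$ and $u\in E$,*

$$a_i\le(1+\eta)F(\mathbf y(i))+k\eta^2V, \tag{2}$$

$$z_u(i)\le(1+\eta)\,y_u(i)+\eta^2. \tag{3}$$

*Proof.* Before drawing the colourings, fix any sequence $C_1,\dots,C_k$ of independent sets of $\mathcal M'$. Put $x_u=1-q^{|\{l\,:\,u\in\pi(C_l)\}|}$. Then the sets $S_j=\bigcup_l\chi_{lj}[C_l]$, for $j\in[m]$, are independent samples of $R(\mathbf x)$. Each is a union of $k$ members of $\mathcal I$. A non-negative submodular function is subadditive, so $0\le f(S_j)\le kV$.

Apply Lemma 1.4 to the variables $f(S_j)/(kV)$, whose mean is $F(\mathbf x)/(kV)$, and for each $u$ to the indicators of $u\in S_j$, whose mean is $x_u$. (If $V=0$, then $f(S_j)=0$ and the first application is not needed.)

Each $C_l$ has at most $r$ elements, so there are at most $N$ sequences. The probability that one of the $n+1$ bounds fails for some sequence is therefore at most

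$$(n+1)\,N\,e^{-m\eta^3/3}\le(n+1)N^{-2}\le1/N.$$

Otherwise the bounds hold for every sequence. For $(B_1,\dots,B_i,\emptyset,\dots,\emptyset)$ they are (2) and (3). ∎

The progress made in one round is a direct consequence of the greedy inequality.

**Lemma 3.2.** *For every choice of colourings and every $i\in[k]$,*

$$k(a_i-a_{i-1})\ \ge\ \frac1m\sum_jf(R_{ij}\cup OPT)-a_i .$$

*Proof.* We have $g_i(\emptyset)=a_{i-1}$ and $g_i(B_i)=a_i$. Apply Lemma 1.2 to the $k$ independent sets $OPT\times\{c\}$, add the results, and use submodularity:

$$k(a_i-a_{i-1})\ge\sum_{x\in OPT\times[k]}g_i(x\mid B_i)\ge g_i\big(B_i\cup(OPT\times[k])\big)-a_i .$$

This is the claim, because $\chi[OPT\times[k]]=OPT$ for every colouring $\chi$. ∎

*Proof of part 2.* Assume (2) and (3), which fail with probability at most $1/N\le(\epsilon/n)^{r/\epsilon}$. For $i\le k$ we have $q^i\ge q^k\ge\frac14$, so $\eta\le q^i/k$. Since $y_u(i)\le1-q^i$, inequality (3) gives

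$$z_u(i)\le1-q^i+\eta(1-q^i+\eta)\le1-q^i+\eta\le1-q^{i+1}.$$

Apply Lemma 1.3 to $R_{ij}$, with the colourings fixed and $j$ uniform in $[m]$. It shows that the average in Lemma 3.2 is at least $q^{i+1}V$. As $\frac k{k+1}\ge q$, that lemma yields

$$a_i\ge q\Big(a_{i-1}+\frac{q^{i+1}}kV\Big).$$

By induction from $a_0\ge0$, we get $a_i\ge\frac ik\,q^{i+2}V$. Finally, use (2) with $\frac1{1+\eta}\ge q$ and $q^{k-1}\ge\frac1e$:

$$F(\mathbf y(k))\ge q\,a_k-\frac V{16k}\ge\Big(\frac{q^4}e-\frac1{16k}\Big)V\ge\Big(\frac1e-\frac4{ek}-\frac1{16k}\Big)V\ge\Big(\frac1e-2\epsilon\Big)V.\qquad∎$$

### Running Time

*Proof of part 3.* Finding $r$ takes $n$ independence calls. Within a round, Greedy takes the pair $(u,c)$ of largest positive marginal value whose element $u$ is still untested in that round, and tests whether $\pi(B)+u\in\mathcal I$. Whether the pair is accepted or rejected, no further copy of $u$ can be added in the round. So there are at most $n(k+1)$ independence calls in all.

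For the value calls, let $T_j=R_{i-1,j}\cup\chi_{ij}[B]$ be the current $j$th set, and store $f(T_j)$ and all the values $f(T_j+u)$. These tables determine every marginal that Greedy needs:

$$g_i\big((u,c)\mid B\big)=\frac1m\sum_{j\,:\,\chi_{ij}(u)=c}f(u\mid T_j).$$

A table costs $n+1$ calls. It carries over between rounds and is rebuilt only when $T_j$ gains an element. The total is therefore at most $(n+1)\big(m+\sum_j|R_{kj}|\big)$.

At most $rk$ elements are ever chosen, and the others have $z_u(k)=0$. Also $\sum_uy_u(k)\le r$ by part 1. Hence (3) gives

$$\frac1m\sum_j|R_{kj}|=\sum_uz_u(k)\le(1+\eta)r+rk\eta^2\le2r .$$

On the event of Lemma 3.1, the number of value calls is thus at most

$$(n+1)(2r+1)\,m=O\Big(\frac{nr^2}{\epsilon^4}\log\frac n\epsilon\Big).$$

To make this hold on every run, stop and return $\mathbf 0$ if the bound is about to be exceeded. The output remains feasible, and nothing changes on the event of Lemma 3.1, so parts 1 and 2 still hold. ∎

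## 4 Discussion and Future Work

The simplification comes from where the sample is compared with the multilinear extension. In [5] the comparison is made for every marginal value. The errors of $r$ marginals add up, so each must be accurate to $O(\epsilon V/r)$. This costs a factor $r^2\rho^2$ in samples, and thresholds are then needed to limit the number of estimates.

Here Lemma 3.2 holds even if the sampled marginals are far from the true ones. Only non-negative quantities are compared with their expectations, and only from above. Negative marginal values therefore need no special treatment, and both $\rho$ and the thresholds disappear.

We have not optimised the constant in $m$, and we make no claim about practical speed. For monotone functions, Terao [20] has recently reached $n\cdot\mathrm{poly}(1/\epsilon,\log n)$ oracle calls. It would be interesting to know whether a fixed-sample argument can give such a bound without monotonicity.

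## References

1. M. L. Fisher, G. L. Nemhauser and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Mathematical Programming Study* 8 (1978) 73–87.
2. G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.* 40 (2011) 1740–1766.
3. M. Feldman, J. Naor and R. Schwartz, "A unified continuous greedy algorithm for submodular maximization," FOCS 2011.
4. A. Badanidiyuru and J. Vondrák, "Fast algorithms for maximizing submodular functions," SODA 2014.
5. P. Segui-Gasco and H.-S. Shin, "Fast non-monotone submodular maximisation subject to a matroid constraint," arXiv:1703.06053.
6. N. Buchbinder and M. Feldman, "Extending the extension: deterministic algorithm for non-monotone submodular maximization," STOC 2025, arXiv:2409.14325.
7. A. Kulik, T. Oliveira, R. Schwartz and M. Singh, "If it is good then drop it – a spiteful Poisson process for submodular maximization," arXiv:2608.05062.
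8. A. Ganz Rozenman, A. Kulik, R. Schwartz and M. Singh, "A Poisson process for submodular maximization," STOC 2026, arXiv:2605.03071.
9. N. Buchbinder and M. Feldman, "Constrained submodular maximization via new bounds for DR-submodular functions," STOC 2024.
10. M. Feldman and A. Kuhnle, "Stronger hardness for submodular maximization subject to a matroid constraint," arXiv:2610.07387.
11. C. Chekuri and K. Quanrud, "Parallelizing greedy for submodular set function maximization in matroids and beyond," arXiv:1811.12568.
12. N. Buchbinder and M. Feldman, "Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint," FOCS 2024, arXiv:2408.03583.
13. D. Golovin, A. Krause and M. Streeter, "Online learning of assignments that maximize submodular functions," arXiv:0908.0772.
14. M. Feldman, C. Harshaw and A. Karbasi, "Greed is good: near-optimal submodular maximization via greedy optimization," arXiv:1704.01652.
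15. A. J. Kleywegt, A. Shapiro and T. Homem-de-Mello, "The sample average approximation method for stochastic discrete optimization," *SIAM J. Optim.* 12 (2002) 479–502.
16. N. Buchbinder, M. Feldman, J. Naor and R. Schwartz, "Submodular maximization with cardinality constraints," SODA 2014.
17. C. McDiarmid, "Concentration," in *Probabilistic Methods for Algorithmic Discrete Mathematics*, Springer, 1998, 195–248.
18. C. Chekuri, J. Vondrák and R. Zenklusen, "Dependent randomized rounding via exchange properties of combinatorial structures," FOCS 2010.
19. J. Vondrák, "Symmetry and approximability of submodular maximization problems," *SIAM J. Comput.* 42 (2013) 265–304.
20. T. Terao, "Nearly-linear query algorithm for submodular maximization subject to a matroid constraint," arXiv:2611.05021.
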